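\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{An Entrywise Proof of Gram Concentration\\ for Residual-Christoffel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-Christoffel sampling chooses collocation points for a linear PDE so that the sampled
residual Gram approximates its population counterpart. Linghu and Wang proved that
$3\varepsilon^{-2}r\ln(2r/\delta)$ points give relative accuracy $\varepsilon$ on $r$ retained
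directions with probability at least $1-\delta$. Their proof invokes the matrix Chernoff inequality.
We give a self-contained proof of about one page that needs neither Lieb's theorem, the
Golden--Thompson inequality, nor exchangeable pairs. In a suitable basis, a symmetric matrix and a
rank-one update of it have nonnegative off-diagonal entries, so their exponentials can be compared
entry by entry. A scalar argument then bounds both ends of the spectrum at once. The proof covers
scalar equations and systems, and gives the constant $8/3$ in place of $3$.
\end{abstract}

\section{Introduction}
Random feature collocation solves a linear partial differential equation (PDE) by least squares over
a fixed trial space. Its stability raises a sampling question: how many collocation points are needed
to reproduce the residual norm on that space? Linghu and Wang \cite{LW} answer it for points drawn
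from the Christoffel density of the operator-applied features. Their proof checks the hypotheses of
the matrix Chernoff inequality, which carries all of the difficulty. We prove their theorem directly.

Let $r$ be the retained residual rank, $N$ the number of sampled points, and $\widehat G^\perp$ the
weighted empirical Gram in whitened coordinates. The main theorem of \cite{LW}, Theorem~1 there,
states that for $\varepsilon,\delta\in(0,1)$,
\begin{equation}\label{eq:LW}
  N\ge\frac{3}{\varepsilon^2}\,r\ln(2r/\delta)
  \quad\Longrightarrow\quad
  \Pr\big[\norm{\widehat G^\perp-I_r}_2\le\varepsilon\big]\ge1-\delta .
\end{equation}
Sample sizes of order $r\log r$ go back to Rudelson \cite{Rudelson}. The corresponding result for
Christoffel-weighted regression is due to Cohen and Migliorati \cite{CM}.

Existing routes to \eqref{eq:LW} differ in how they handle noncommuting summands. Tropp's matrix
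Chernoff inequality \cite{Tropp12}, used in \cite{LW}, rests on Lieb's concavity theorem \cite{Lieb}.
For identically distributed summands, the method of Ahlswede and Winter \cite{AW} suffices; see also
Oliveira \cite{Oliveira}. It rests on the Golden--Thompson inequality, whose standard proof combines
the Lie product formula with a trace inequality for powers of a product \cite{FT}. The most elementary
route that we know is that of Mackey, Jordan, Chen, Farrell, and Tropp \cite{MJCFT}, which uses
exchangeable pairs and a mean value trace inequality. Remark~\ref{rem:compare} compares it with ours.
Tropp's recent comparison theorems \cite{Tropp26} give finer information but rely on Stahl's theorem
\cite{Stahl}.

The rank-one structure of a collocation row permits a shorter argument. Given a symmetric matrix $A$
and a unit vector $u$, one can choose coordinates in which $u$ is the first basis vector and $A$ has
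nonnegative off-diagonal entries. For $t\ge0$, the power series then shows that
\[
  e^{A}\le e^{A+tuu^\top}\le e^te^{A}\qquad\text{entry by entry}.
\]
Thus, for the purpose of bounding exponentials, $uu^\top$ behaves like a number in $[0,1]$.

The ingredients have separate histories. Entrywise monotonicity of the exponential is classical for
nonnegative matrices. The change of basis is the one behind the rank-one case of Stahl's theorem; see
Katsnelson \cite{Katsnelson}. The trace moment generating function comes from \cite{AW}, and
\cite{MJCFT} bounds it through its derivative. The differential inequality that we obtain is the one
used for scalar variables with a bounded size-bias coupling \cite{GG,AB}. We claim only their
combination, which we have not seen elsewhere.

This note makes two contributions.
\begin{enumerate}
\item We prove \eqref{eq:LW}, for scalar equations and for systems, from the spectral theorem and the
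inequalities of Markov and Jensen.
\item We show that the same comparison gives the ridge sampling theorem of \cite{LW} and a bound for
finite candidate sets.
\end{enumerate}

Section~\ref{sec:form} defines the sampling scheme, and Section~\ref{sec:main} proves the main
theorem. Section~\ref{sec:ridge} and the appendix treat the extensions, on which the main theorem
does not depend. Section~\ref{sec:end} concludes.

\section{Problem formulation and rank-one representation}\label{sec:form}
We recall the construction of \cite{LW} and express it in terms of random unit vectors. The features
and the retained rank are fixed throughout. We write $\norm{\cdot}_2$ for the Euclidean and spectral
norms and $\norm{\cdot}_F$ for the Frobenius norm. Between matrices, $\le$ is the \emph{entrywise}
order and $\preceq$ is the semidefinite order.

\subsection{Residual Gram and sampling rule}
Let $\mu$ be a probability measure on the domain $\Omega$. Each point $\bx\in\Omega$ contributes $s$
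residual rows, collected in a matrix $\Psi(\bx)\in\R^{s\times M}$ with entries in $L^2(\mu)$. For a
scalar equation with operator $L$ and features $\varphi_1,\dots,\varphi_M$, we have $s=1$ and
$\Psi=(L\varphi_1,\dots,L\varphi_M)$. The residual Gram is $G=\E_\mu[\Psi^\top\Psi]$.

Fix $1\le r\le\operatorname{rank}G$, and let $(\lambda_j,v_j)_{j\le r}$ be the leading orthonormal
eigenpairs of $G$. The whitening map and the residual-Christoffel function are
\[
  T_r=\big[v_1/\sqrt{\lambda_1},\dots,v_r/\sqrt{\lambda_r}\big],\qquad
  K(\bx)=\norm{\Psi(\bx)T_r}_F^2 .
\]
We have $T_r^\top GT_r=I_r$, and taking the trace gives $\E_\mu K=r$. Draw $\bx_1,\dots,\bx_N$
independently from the probability measure $(K/r)\,d\mu$, and set
\begin{equation}\label{eq:gram}
  \widehat G^\perp=\sum_{i=1}^N\omega_i\,T_r^\top\Psi(\bx_i)^\top\Psi(\bx_i)T_r,
  \qquad \omega_i=\frac{r}{NK(\bx_i)} .
\end{equation}

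\subsection{Unit-vector representation}\label{sec:unit}
Let $a_1(\bx)^\top,\dots,a_s(\bx)^\top$ be the rows of $\Psi(\bx)T_r$. Independently for each $i$,
pick a row index $\ell$ with probability $\norm{a_\ell(\bx_i)}_2^2/K(\bx_i)$, and put
$u_i=a_\ell(\bx_i)/\norm{a_\ell(\bx_i)}_2$. This choice is made only in the analysis, and for $s=1$
there is nothing to choose. The $u_i$ are independent, identically distributed unit vectors, and
\[
  \E[u_iu_i^\top\mid\bx_i]=\frac{T_r^\top\Psi(\bx_i)^\top\Psi(\bx_i)T_r}{K(\bx_i)} .
\]
The numerator vanishes where $K=0$, so integrating against $(K/r)\,d\mu$ gives $T_r^\top GT_r/r$.
With $S=\sum_{i=1}^Nu_iu_i^\top$ and $\rho=N/r$, we therefore have
\begin{equation}\label{eq:rep}
  \E[u_iu_i^\top]=\frac1rI_r,\qquad
  \E[S\mid\bx_1,\dots,\bx_N]=\rho\,\widehat G^\perp .
\end{equation}

\section{Conditioning theory}\label{sec:theory}
We first compare the exponentials of a matrix and of a rank-one update. Applying the comparison to
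$S$ with one summand removed gives concentration.

\subsection{Entrywise comparison and Gram concentration}\label{sec:main}

\begin{lemma}[Rank-one comparison]\label{lem:compare}
Let $A\in\R^{n\times n}$ be symmetric and let $u\in\R^n$ be a unit vector. For $t\ge0$,
\begin{equation}\label{eq:compare}
  u^\top e^{A+tuu^\top}u\le e^t\,u^\top e^Au
  \qquad\text{and}\qquad
  \tr e^A\le\tr e^{A+tuu^\top}.
\end{equation}
For $t\le0$, both inequalities are reversed.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $w_2,\dots,w_n$ of $u^\perp$ that diagonalizes the quadratic form of $A$
on $u^\perp$, with signs such that $u^\top Aw_j\ge0$. In the basis $u,w_2,\dots,w_n$, every
off-diagonal entry of $A$ is nonnegative and $uu^\top=\operatorname{diag}(1,0,\dots,0)$. Adding $cI_n$
to $A$ multiplies every term of \eqref{eq:compare} by $e^c$, so we may assume that the diagonal
entries of $A$ are at least $|t|$.

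The matrices $A$, $A+tuu^\top$, and $A+tI_n$ now have nonnegative entries. In this order they increase
entrywise if $t\ge0$ and decrease entrywise if $t\le0$. Products of nonnegative matrices preserve the
entrywise order, so the same holds for their powers and hence for their exponentials:
\[
  e^A\le e^{A+tuu^\top}\le e^te^A\quad(t\ge0),\qquad
  e^A\ge e^{A+tuu^\top}\ge e^te^A\quad(t\le0).
\]
In each chain, take the trace of the first inequality and the $(1,1)$ entry of the second.
\end{proof}

\begin{theorem}[Residual-Gram concentration]\label{thm:main}
For every $s\ge1$, $N\ge1$, and $\varepsilon\in(0,1)$, the Gram \eqref{eq:gram} satisfies
\begin{equation}\label{eq:main}
  \Pr\big[\norm{\widehat G^\perp-I_r}_2>\varepsilon\big]
  \le2r\exp\Big(-\frac{3\varepsilon^2N}{8r}\Big).
\end{equation}
The right-hand side is at most $\delta$ when $N\ge\frac83\varepsilon^{-2}r\ln(2r/\delta)$. In
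particular, \eqref{eq:LW} holds.
\end{theorem}

\begin{proof}
Let $m(t)=\E\tr e^{tS}$ and $S'=S-u_1u_1^\top$. Since $\tr e^{tS}$ is the sum of $e^{t\lambda}$ over
the eigenvalues $\lambda\in[0,N]$ of $S$, we may differentiate under the expectation. For $t\ge0$,
\begin{equation}\label{eq:chain}
\begin{aligned}
  m'(t)=\E\tr\big(Se^{tS}\big)
  &=N\,\E\big[u_1^\top e^{tS}u_1\big]\\
  &\le Ne^t\,\E\big[u_1^\top e^{tS'}u_1\big]
  =\rho e^t\,\E\tr e^{tS'}
  \le\rho e^t\,m(t).
\end{aligned}
\end{equation}
The first line uses the symmetry among the $u_i$. The two inequalities are Lemma~\ref{lem:compare}
with $A=tS'$ and $u=u_1$. The equality between them holds because $u_1$ is independent of $S'$ and
$\E[u_1u_1^\top]=I_r/r$. For $t\le0$, both inequalities are reversed. Hence $\ln m(t)-\rho e^t$ is
largest at $t=0$, where $m(0)=r$. This gives
\begin{equation}\label{eq:mgf}
  \E\tr e^{t(S-\rho I_r)}=e^{-\rho t}m(t)\le r\,e^{\rho(e^t-1-t)}\qquad\text{for all }t\in\R .
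\end{equation}

For $|t|\le3/4$, the bound $k!\ge2\cdot3^{k-2}$ for $k\ge2$ gives
$e^t-1-t\le\frac{t^2}{2}\sum_{j\ge0}4^{-j}=\frac23t^2$. Now fix $t=3\varepsilon/4$. The function
$X\mapsto e^{t\norm{X-\rho I_r}_2}$ is convex, so Jensen's inequality and \eqref{eq:rep} give the
first step in
\[
  \E\,e^{t\rho\norm{\widehat G^\perp-I_r}_2}
  \le\E\,e^{t\norm{S-\rho I_r}_2}
  \le\E\tr e^{t(S-\rho I_r)}+\E\tr e^{-t(S-\rho I_r)}
  \le2r\,e^{2\rho t^2/3}.
\]
The second step holds because the norm of a symmetric matrix is the absolute value of one of its
eigenvalues, and the third is \eqref{eq:mgf} at $\pm t$. By Markov's inequality, the probability in
\eqref{eq:main} is at most $2r\,e^{\rho(2t^2/3-t\varepsilon)}=2r\,e^{-3\rho\varepsilon^2/8}$.
\end{proof}

\begin{corollary}[Interior conditioning]
Let $A^\perp\in\R^{Ns\times r}$ stack the blocks $\sqrt{\omega_i}\,\Psi(\bx_i)T_r$, and let
$\varepsilon,\delta\in(0,1)$. If $N\ge\frac83\varepsilon^{-2}r\ln(2r/\delta)$, then with probability
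at least $1-\delta$ the spectral condition number of $A^\perp$ is at most
$\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.
\end{corollary}

\begin{proof}
With that probability,
$(1-\varepsilon)I_r\preceq(A^\perp)^\top A^\perp=\widehat G^\perp\preceq(1+\varepsilon)I_r$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
For $r\ge2$, statement \eqref{eq:LW} also follows from \cite[Theorem~4.1]{MJCFT}, applied to
$\rho(\widehat G^\perp-I_r)$ with $c=\frac12-\frac1r$ and $v=\rho$. That route constructs a matrix
Stein pair, proves the exchangeable-pairs identity, derives the mean value trace inequality from the
generalized Klein inequality, and computes and bounds a conditional variance. It then arrives at a
differential inequality for the trace moment generating function. Lemma~\ref{lem:compare} and the
single display \eqref{eq:chain} replace these four steps.

Nothing is lost in precision: \eqref{eq:mgf} is the Poisson-type bound that Lieb's theorem yields in
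the proof of \cite[Corollary~5.2]{Tropp12}. Accordingly, the constant $8/3$ is also available from the
matrix Chernoff inequality, and we do not claim it as new.
\end{remark}

\subsection{Ridge sampling and finite candidate sets}\label{sec:ridge}
Exact whitening can be dropped at the cost of one more application of Jensen's inequality. Let
$T\in\R^{M\times n}$ be any matrix with $H=T^\top GT\ne0$, and put $\tau=\tr H$ and
$K_T=\norm{\Psi T}_F^2$. Draw $\bx_1,\dots,\bx_N$ independently from $(K_T/\tau)\,d\mu$, and set
\[
  \widehat H=\sum_{i=1}^N\frac{\tau}{NK_T(\bx_i)}\,T^\top\Psi(\bx_i)^\top\Psi(\bx_i)T .
\]

\begin{proposition}[Concentration without exact whitening]\label{prop:general}
If $H\preceq hI_n$ and $\varepsilon\in(0,1)$, then
\[
  \Pr\big[\norm{\widehat H-H}_2>\varepsilon h\big]
  \le2n\exp\Big(-\frac{3\varepsilon^2Nh}{8\tau}\Big).
\]
\end{proposition}
Appendix~\ref{app:general} derives this from Lemma~\ref{lem:compare}.

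For ridge sampling with $\gamma>0$, take $T=(G+\gamma I_M)^{-1/2}$ and $h=1$. Then $\tau$ is the
effective dimension $\tr(G(G+\gamma I_M)^{-1})$, and $\widehat G=T^{-1}\widehat HT^{-1}$ is the
weighted Gram in the original coordinates. If $N\ge\frac83\varepsilon^{-2}\tau\ln(2M/\delta)$, then
with probability at least $1-\delta$,
\[
  (1-\varepsilon)(G+\gamma I_M)\preceq\widehat G+\gamma I_M\preceq(1+\varepsilon)(G+\gamma I_M).
\]
This is \cite[Theorem~4]{LW}, which is proved there from the matrix Bernstein inequality.

For a finite candidate set, take $\mu$ to be the candidate measure and $T$ to be a rank-$r$ whitening
map computed from any other quadrature. Then $H$ is the candidate Gram $H_P$ of \cite[Remark~2]{LW}.
With $h=\norm{H_P}_2$ we have $\tau\le rh$. The sample size in Theorem~\ref{thm:main} therefore gives
$\norm{\widehat H-H_P}_2\le\varepsilon\norm{H_P}_2$ with probability at least $1-\delta$.

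\section{Conclusion and outlook}\label{sec:end}
Gram concentration for residual-Christoffel sampling follows from an entrywise comparison of three
nonnegative matrices and one scalar differential inequality. Systems reduce to the rank-one case by
averaging over the rows at each point.

This reduction fits Christoffel sampling because the weights normalize the trace of each block. It
would be wasteful for blocks of high rank normalized in spectral norm, and we do not claim a proof of
the general matrix Chernoff inequality. It would be interesting to know whether an entrywise argument
can reach that case.

\appendix
\section{Proof of the bound without exact whitening}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Construct $u_i$ and $S$ as in Section~\ref{sec:unit}, with $T$ in place of $T_r$. Then
$\Sigma:=\E[u_iu_i^\top]=H/\tau$ and $\E[S\mid\bx_1,\dots,\bx_N]=N\widehat H/\tau$. Put
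$\rho=Nh/\tau$, so that $N\Sigma\preceq\rho I_n$.

Let $A$ be symmetric and $u$ a unit vector. Termwise differentiation and cyclicity of the trace give
$\frac{d}{dt}\tr e^{A+tuu^\top}=u^\top e^{A+tuu^\top}u$. Integrating the first inequality of
Lemma~\ref{lem:compare} from $0$ to $t$ gives, for either sign of $t$,
\begin{equation}\label{eq:step}
  \tr e^{A+tuu^\top}\le\tr e^A+(e^t-1)\,u^\top e^Au .
\end{equation}
If $D$ is symmetric and $w$ is a unit eigenvector of $A$ with eigenvalue $\alpha$, then Jensen's
inequality in an eigenbasis of $A+D$ gives
\[
  w^\top e^{A+D}w\ge e^{\alpha+w^\top Dw}\ge e^\alpha(1+w^\top Dw).
\]
Summing over an orthonormal eigenbasis of $A$ yields $\tr e^{A+D}\ge\tr e^A+\tr(De^A)$. Take
$D=(e^t-1)\Sigma$ and average \eqref{eq:step} over $u=u_i$. For every fixed $A$, we obtain
\[
  \E\tr e^{A+tu_iu_i^\top}\le\tr e^{A+(e^t-1)\Sigma}.
\]
Apply this to $u_1,\dots,u_N$ in turn, conditioning each time on the remaining vectors. Since
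$e^t-1-t\ge0$,
\[
  \E\tr e^{t(S-N\Sigma)}\le\tr e^{(e^t-1-t)N\Sigma}\le n\,e^{\rho(e^t-1-t)}
  \qquad\text{for all }t\in\R .
\]
Finally, $\E[S-N\Sigma\mid\bx_1,\dots,\bx_N]=\rho(\widehat H-H)/h$. The last paragraph of the proof of
Theorem~\ref{thm:main} now applies with $n$, $S-N\Sigma$, and $(\widehat H-H)/h$ in place of $r$,
$S-\rho I_r$, and $\widehat G^\perp-I_r$. It bounds the probability by
$2n\,e^{-3\rho\varepsilon^2/8}$.
\end{proof}

\end{document}
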